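\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\def\eps{\varepsilon}
\def\bx{{\bf x}}
\def\bs{{\bf s}}

\title{Optimal State Size for a Diffusion Model of Battery-powered Embedded Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dynamic model of a battery-powered embedded system replaces the past of the system by a few state variables. This paper determines how few are possible. A single processor draws an on-off current from a Rakhmatov-Vrudhula-Wallach (RVW) diffusion battery. It serves aperiodic tasks with given minimal request intervals and arbitrary real computing times. Let $R$ be the maximal total request rate divided by the slowest recovery rate of the battery. For a fixed system and time window, predicting the battery capacity with worst-case error $\eps\to0$ takes $(6R\ln(1/\eps))^{1/3}+O(1)$ real state variables. The lower bound covers every model whose state depends continuously on the request times and computing times, and an explicit hybrid model attains it. Without any continuity assumption, storing the state at a given time takes $\frac{3}{4\ln2}(6R)^{1/3}\ln^{4/3}(1/\eps)+O(\ln(1/\eps))$ bits. In comparison, the usual truncated RVW model needs $\Theta(1/\eps)$ state variables, and the best linear time-invariant model needs $\Theta(\ln^2(1/\eps))$. For a fixed number of tasks, we also find the optimal number of state variables up to a constant factor, uniformly over $R\ge1$.
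\end{abstract}

\section{Introduction}
An embedded system that runs on a battery has to know how much capacity it will have left after its next tasks. Counting the delivered charge does not answer this question. The electrolyte diffuses while the processor is idle, so the available capacity depends on when each earlier task was executed. A small device cannot keep this history and has to work from a summary of it.

Shi \cite{Shi15} proposed such a summary for a single processor powered by a single battery (SPSB). The scheduling part records the request times and the unfinished work, or \emph{residue}, of the tasks. The battery part, taken from Zhang, Shi and Wolf \cite{ZSW09}, records the delivered charge and the first $m$ modes of the RVW model \cite{RVW03}. Related models are used for robustness analysis in \cite{ZSM13}. The summary is approximate, because the battery has infinitely many modes. This raises the question of how accurate a summary of a given size can be.

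Reduced models of diffusion have been studied extensively. Discretization and order reduction methods for batteries are compared in \cite{SPSR11,FG25}. Approximation by sums of exponentials gives linear models of order $O(\ln^2(1/\eps))$ for kernels of the RVW type \cite{GL00,BM10}. This rate goes back to Newman \cite{Newman64}, and such approximations have recently been used to measure the state size of long-memory sequence models \cite{Song26}. These methods approximate the kernel. They make no use of the fact that the current of an SPSB system is a square wave produced by a scheduler.

It is also known that a step function with finitely many jumps can be recovered from finitely many moments by a nonlinear procedure. This is part of the Markov moment problem \cite{KN77}. Ettinger, Sarig and Yomdin \cite{ESY08} and Cohen, Farhat, Maday and Somacal \cite{CFMS23} use step functions to separate linear from nonlinear approximation. Katz, Batenkov and Giordano \cite{KBG25} obtain very small first-order condition numbers for fitting sums of exponentials with quadratically growing rates. In our problem the number of jumps is unbounded, so the waveform cannot be recovered. Only its future effect on the battery has to be preserved. We are not aware of an earlier lower bound for this problem that covers nonlinear models.

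We show that the best worst-case error of a model with $n$ continuous state variables is
\begin{equation}\label{eq:headline}
\exp\Big(-\frac{n^3}{6R}+O(n^2)\Big),
\end{equation}
where $R$ is the maximal total request rate in the time scale of the battery. The system is fixed here, and the computing times are arbitrary real numbers. The truncated model of \cite{ZSW09,Shi15} has worst-case error of order $1/n$. Nevertheless, its state variables are essentially the optimal ones. We attain (\ref{eq:headline}) by storing them with a short delay and changing the way the output is read from them. We also find the leading term of the optimal number of bits. Finally, we allow $R$ to grow with the accuracy and determine when the advantage over linear models disappears.

The proofs use several classical ideas. The upper bound uses Markov's device of interpolating at the jumps of a waveform \cite{KN77}. The lower bounds use the Borsuk-Ulam theorem as in the theory of nonlinear widths \cite{DHM89}, and volume comparison as in the theory of $\eps$-entropy \cite{KT59}. Our contribution is a pair of estimates, Propositions \ref{prop:modes} and \ref{prop:expand}, that bring these arguments to the same constant.

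Sections \ref{battery} and \ref{tasks} describe the system and state the results. Section \ref{upper} constructs the hybrid model, and Section \ref{lower} proves that it is optimal. Section \ref{bits} counts bits. Section \ref{uniform} treats arbitrary request rates and linear models. Section \ref{con} concludes.

\section{\label{battery}The Battery Model}
Let $\Phi(t)=1$ when the processor is busy and $\Phi(t)=0$ when it is free. The discharge current is $I\Phi(t)$. In the notation of \cite{Shi15}, a battery has parameters $\alpha$ and $\beta$, and its $j$-th mode recovers at rate $\beta j^2$. We measure time in units of $1/\beta$ and capacity in units of $2I/(\alpha\beta)$. The full RVW model is then
\begin{equation}\label{eq:rvw}
\begin{gathered}
\dot x_0=\tfrac12\Phi,\qquad \dot x_j=-j^2x_j+\Phi\quad(j\ge1),\\
y=\sum_{j\ge0}x_j .
\end{gathered}
\end{equation}
All $x_j$ vanish before the first request, so $0\le x_j\le j^{-2}$ for $j\ge1$. The output $y$ is the capacity loss. The discharge cycle ends when $y$ reaches $Y=\alpha\beta/(2I)$.

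The impulse response of (\ref{eq:rvw}) is
\begin{align}
\kappa(s)&=\frac12+\sum_{j\ge1}e^{-j^2s}\nonumber\\
&=\frac{\sqrt\pi}{2\sqrt s}\Big(1+2\sum_{j\ge1}e^{-\pi^2j^2/s}\Big),\label{eq:jacobi}
\end{align}
where the second line is Jacobi's theta identity.

We need the fact that each mode can be observed in the output. Fattorini and Russell \cite{FR71} showed that for every $L>0$ the functions $e^{-(j^2+1)t}$, $j\ge0$, have a biorthogonal family in $L^2(0,L)$ with norms at most $e^{C(j+1)}$, where $C$ depends only on $L$. Integrating $e^{-t}g(t)$ against this family gives the following statement.

\begin{lemma}\label{lem:fr}
If $g(t)=\sum_{j\ge0}c_je^{-j^2t}$ and $\sum|c_j|<\infty$, then
\[
|c_j|\le e^{Cj}\sup_{0\le t\le L}|g(t)|\qquad(j\ge1),
\]
where $C$ depends only on $L$.
\end{lemma}

\section{\label{tasks}Aperiodic Tasks and Their Models}
Tasks $\tau_1,\dots,\tau_N$ share the processor. Each instance of a task has a request time and a computing time.

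\begin{assumption}\label{as:1}
Numbers $0<T_1<\dots<T_N$ are given, and consecutive requests of $\tau_i$ are at least $T_i$ apart. Computing times are arbitrary nonnegative real numbers.
\end{assumption}

\begin{assumption}\label{as:2}
The processor is busy exactly when some requested work is unfinished.
\end{assumption}

The preemptive priority algorithm of \cite{Shi15} satisfies Assumption \ref{as:2}. The priorities have no effect on $\Phi$.

We take the present time to be $0$ and predict within the window $[0,L]$, where $L>0$. A \emph{history} is a finite list of instances requested at times $\le0$ that satisfies Assumption \ref{as:1} and keeps $y<Y$ up to time $0$. A \emph{continuation} of the history is a list of instances requested in $(0,L]$ such that Assumption \ref{as:1} still holds.

A \emph{model} consists of two maps. The first assigns a state to each history. The second, the \emph{readout}, predicts $y$ on $[0,L]$ from the state and the continuation. The \emph{error} of the model is the supremum of the absolute prediction error over all histories, continuations and $t\in[0,L]$. The readout is unrestricted, and we do not count its running time.

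A model has $n$ \emph{continuous state variables} if its state lies in $\mathbb R^n$ and depends continuously on the request times and computing times whenever the number of instances of each task is fixed. This allows the state to jump at a new request. Some such condition is necessary, since a single real number can encode a whole history. A model has $b$ \emph{bits} if its state takes at most $2^b$ values. No continuity is required in that case.

\subsection{Main results}
Let $n(\eps)$ and $b(\eps)$ be the least numbers of continuous state variables and of bits that allow error at most $\eps$. Put
\[
R=\sum_{i=1}^N\frac1{T_i},\qquad h=\frac1{2R},\qquad \Lambda=\ln\frac1\eps .
\]
In the original time unit, $R=\sum_i1/(\beta T_i)$. The unit of capacity changes $\Lambda$ by a constant, which does not affect the statements below.

\begin{theorem}\label{thm:real}
Fix $T_1,\dots,T_N$, $L$ and $Y$. Under Assumptions \ref{as:1} and \ref{as:2}, as $\eps\to0$,
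\[
n(\eps)=(6R\Lambda)^{1/3}+O(1).
\]
\end{theorem}

\begin{theorem}\label{thm:bits}
Under the same conditions,
\[
b(\eps)=\frac{3}{4\ln2}\,(6R)^{1/3}\Lambda^{4/3}+O(\Lambda).
\]
\end{theorem}

The lower bounds in these two theorems use histories that meet all deadlines and have vanishing utilization. They also satisfy the condition of \cite{Shi15} that every request interval of $\tau_i$ is shorter than every request interval of $\tau_{i+1}$.

The remainder terms above depend on the $T_i$. When tasks are much faster than the battery, a uniform statement is more informative. Define
\[
F=\begin{cases}
(R\Lambda)^{1/3}&\text{if }R\le\Lambda^2,\\
\Lambda\min\{\Lambda,\,1+\ln(R/\Lambda^2)\}&\text{if }R>\Lambda^2.
\end{cases}
\]

\begin{theorem}\label{thm:uniform}
Under Assumptions \ref{as:1} and \ref{as:2}, there are $c,C,\eps_0>0$, depending only on $N$, $L$ and $Y$, such that $cF\le n(\eps)\le CF$ whenever $R\ge1$ and $\eps\le\eps_0$.
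\end{theorem}

Below, $c$ and $C$ denote positive constants that may change from line to line. They may depend on the $T_i$, except in Section \ref{uniform}.

\subsection{Dependence on the task parameters}
Let $A(u)$ be the total computing time requested before time $u$, and let $B(t)=\int_{-\infty}^t\Phi$. Assumption \ref{as:2} gives
\begin{equation}\label{eq:B}
B(t)=\inf_{u\le t}\{A(u)+t-u\}.
\end{equation}
Indeed, each term is an upper bound for $B(t)$. Equality holds when $u$ is the start of the current busy interval, or $u=t$ if there is none.

\begin{lemma}\label{lem:perturb}
For any finite list of instances, changing one request time or one computing time by at most $\eta$ changes $B$ by at most $\eta$ everywhere. If $B$ changes by at most $\eta\le1$ everywhere, then each $x_j$ changes by at most $2\eta$, and $y$ changes by at most $C\sqrt\eta$ with an absolute constant $C$.
\end{lemma}
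\begin{IEEEproof}
For a computing time, the first claim is immediate from (\ref{eq:B}). For a request time, the new $A(u)$ lies between $A(u-\eta)$ and $A(u+\eta)$. Hence the new $B(t)$ lies between $B(t-\eta)$ and $B(t+\eta)$, and $B$ is $1$-Lipschitz.

For the second claim, $x_0=B/2$ and
\[
x_j(t)=B(t)-j^2\int_0^\infty B(t-s)e^{-j^2s}\,ds\quad(j\ge1).
\]
Thus $x_j$ changes by at most $\min\{2\eta,j^{-2}\}$. These numbers have sum $O(\sqrt\eta)$.
\end{IEEEproof}

In particular, a list with sufficiently small total computing time keeps $y<Y$.

\section{\label{upper}A Hybrid Model with a Nonlinear Readout}
In this section we prove the upper bound in Theorem \ref{thm:real}. We first choose the state variables. We then show that the stored modes almost determine all the others.

\subsection{\label{states}State variables}
Let $q\ge1$ be an integer and put $d=qT_1$. The \emph{scheduling state} consists of $2Nq+2$ numbers:
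\begin{enumerate}
\item the request times and computing times of the last $q$ instances of each task, with zeros for missing instances;
\item the total computing time of the history minus $B(-d)$;
\item the value $x_0(-d)$.
\end{enumerate}
The \emph{battery state} is $x_1(-d),\dots,x_m(-d)$. All these variables are continuous by Lemma \ref{lem:perturb}.

Each task has at most $q$ requests in $(-d,0]$, so the first item contains all of them. Subtracting their computing times from the second item gives the total residue at time $-d$. The scheduling state and the continuation therefore determine $\Phi$ on $(-d,L]$. It follows that the state can be updated exactly as time advances, so this is a dynamic model in the sense of \cite{Shi15}.

For $t\in[0,L]$ we have
\begin{align}
y(t)={}&x_0(-d)+\int_{-d}^t\kappa(t-u)\Phi(u)\,du\nonumber\\
&+\sum_{j\ge1}x_j(-d)\,e^{-j^2(t+d)}.\label{eq:split}
\end{align}
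The first line is known exactly. To study the second, put
\[
\varphi(s)=\Phi(-d-s),\qquad M_j(\psi)=\int_0^\infty\psi(s)e^{-j^2s}\,ds .
\]
Then $x_j(-d)=M_j(\varphi)$.

Let $0<\sigma_1<\sigma_2<\cdots$ be the jumps of $\varphi$. Every busy interval starts at a request, and a time interval of length $s$ contains at most $Rs+N$ requests. Starts and ends of busy intervals alternate, so $k\le2(R\sigma_k+N)+1$. Hence
\begin{equation}\label{eq:jumps}
\sigma_k\ge h(k-2N-1).
\end{equation}

\subsection{Interpolation by exponentials}
\begin{lemma}\label{lem:interp}
Let $m\ge1$, $0<\mu_1<\dots<\mu_{m+1}$ and $0\le s_1<\dots<s_m$. There is a unique function
\[
E(s)=e^{-\mu_{m+1}s}-\sum_{j=1}^ma_je^{-\mu_js}
\]
that vanishes at $s_1,\dots,s_m$. It is positive to the left of $s_1$, changes sign at each $s_k$, and has no other real zero. Its coefficients satisfy
\begin{equation}\label{eq:coef}
|a_i|\le\prod_{j\le m,\ j\ne i}\frac{\mu_{m+1}-\mu_j}{|\mu_i-\mu_j|}.
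\end{equation}
For $s\ge s_m$ we have $|E(s)|\le Ue^{-Z-\mu_1s}$, where
\begin{align*}
U&=\prod_{j=1}^{m-1}\frac{\mu_{m+1}-\mu_j}{\mu_{j+1}-\mu_j},\\
Z&=\sum_{k=1}^m(\mu_{m+2-k}-\mu_{m+1-k})s_k .
\end{align*}
\end{lemma}
\begin{IEEEproof}
A nontrivial combination of $r$ distinct real exponentials has at most $r-1$ real zeros, counted with multiplicity. This gives existence, uniqueness and the description of the zeros. The term $e^{-\mu_{m+1}s}$ dominates as $s\to-\infty$, which gives the sign.

Write $D=d/ds$. By Rolle's theorem applied to $e^{\mu s}g(s)$, the function $(D+\mu)g$ has a zero between any two zeros of $g$. Apply to $E$ the $m-1$ operators $D+\mu_j$ with $j\le m$, $j\ne i$. The result still has a zero $\xi\ge0$, so
\[
e^{-\mu_{m+1}\xi}\prod_j(\mu_j-\mu_{m+1})=a_ie^{-\mu_i\xi}\prod_j(\mu_j-\mu_i),
\]
with products over the same $j$. This proves (\ref{eq:coef}).

We prove the last claim by induction. For $m=1$ it follows from $E(s)=e^{-\mu_2s}-e^{-(\mu_2-\mu_1)s_1-\mu_1s}$. For $m>1$, put $\widetilde E=(D+\mu_1)E/(\mu_1-\mu_{m+1})$. This is the function of the lemma for the rates $\mu_2,\dots,\mu_{m+1}$ and some nodes $\tilde s_k\in(s_k,s_{k+1})$, $k<m$. Let $\widetilde U$ be $U$ without the factor $j=1$, and let $\widetilde Z$ be $Z$ without the term $k=m$. Since $\tilde s_k>s_k$, the induction hypothesis gives
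\[
|\widetilde E(u)|\le\widetilde Ue^{-\widetilde Z-\mu_2u}\qquad(u\ge s_m).
\]
Since $E(s_m)=0$,
\[
E(s)=(\mu_1-\mu_{m+1})\int_{s_m}^se^{-\mu_1(s-u)}\widetilde E(u)\,du .
\]
Insert the bound on $\widetilde E$ and extend the integral to $+\infty$. This supplies the missing factor of $U$ and the missing term of $Z$.
\end{IEEEproof}

\subsection{Predicting the higher modes}
Put $K=2N+2$ and write $v_+=\max\{v,0\}$.

\begin{proposition}\label{prop:modes}
Let $\varphi$ come from a history, and let $\psi:(0,\infty)\to[0,1]$ be any measurable function. Suppose $|M_j(\varphi)-M_j(\psi)|\le\delta$ for $1\le j\le m$, where $m\ge1$. Then for every $l>m$,
\[
|M_l(\varphi)-M_l(\psi)|\le e^{2l}\delta+\frac{l^{2m}}{m!}\,e^{-h(m-K)_+^3/3}.
\]
\end{proposition}
\begin{IEEEproof}
We use Lemma \ref{lem:interp} with $\mu_j=j^2$ for $j\le m$, with $\mu_{m+1}=l^2$, and with nodes satisfying
\begin{equation}\label{eq:nodes}
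s_k\ge h(k-K)_+ .
\end{equation}
We have $\prod_{j\le m,\,j\ne i}|i^2-j^2|=(m+i)!(m-i)!/(2i^2)$. So (\ref{eq:coef}) gives
\begin{equation}\label{eq:suma}
\sum_i|a_i|\le\frac{l^{2m}}{(2m)!}\sum_{i=1}^m2\binom{2m}{m-i}\le\frac{(2l)^{2m}}{(2m)!}\le e^{2l}.
\end{equation}
Since $\mu_{j+1}-\mu_j\ge2j+1$, we have $U\le l^{2m}/m!$. With $r=(m-K)_+$, condition (\ref{eq:nodes}) gives
\[
Z\ge h\sum_{j=1}^r2j(r+1-j)=\frac{h\,r(r+1)(r+2)}3 .
\]
Consequently
\begin{equation}\label{eq:tail}
\int_{s_m}^\infty|E|\le\frac{l^{2m}}{m!}\,e^{-hr^3/3}.
\end{equation}

Put $f=\varphi-\psi$. Then $|f|\le1$, $f\ge0$ where $\varphi=1$, and $f\le0$ where $\varphi=0$. Moreover,
\begin{equation}\label{eq:markov}
M_l(f)=\sum_{j\le m}a_jM_j(f)+\int_0^{s_m}fE+\int_{s_m}^\infty fE .
\end{equation}
The first and last terms are bounded by (\ref{eq:suma}) and (\ref{eq:tail}). It remains to control the sign of the middle term.

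{\bf Case 1:} $\varphi$ has at least $m$ jumps. Consider the two node sets
\[
(\sigma_1,\dots,\sigma_m)\quad\text{and}\quad(0,\sigma_1,\dots,\sigma_{m-1}).
\]
Both satisfy (\ref{eq:nodes}) by (\ref{eq:jumps}). For each of them, $E$ changes sign in $(0,s_m)$ exactly where $\varphi$ jumps. The two functions $E$ have opposite signs on $(0,\sigma_1)$. Thus one choice gives $fE\le0$ on $(0,s_m)$, and the other gives $fE\ge0$. In (\ref{eq:markov}), the former yields the required upper bound on $M_l(f)$ and the latter yields the lower bound.

{\bf Case 2:} $\varphi$ has fewer than $m$ jumps. Extend the list of jumps by $S+1,S+2,\dots$ with $S$ large, and use the same two node sets. The sign conditions now hold on $(0,\min\{s_m,S\})$. By (\ref{eq:suma}), $|E(s)|\le(1+e^{2l})e^{-s}$ for $s\ge0$. The additional error is therefore at most $(1+e^{2l})e^{-S}$. Let $S\to\infty$.
\end{IEEEproof}

\subsection{The readout}
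Take $q=1$, so that $d=T_1$. We multiply the bound of Proposition \ref{prop:modes} by $e^{-l^2d}$, use $l^{2m}/m!\le(2/d)^me^{l^2d/2}$, and sum over $l$. Including the terms $l\le m$, we obtain
\begin{equation}\label{eq:readout}
\sum_{l\ge1}e^{-l^2d}|M_l(\varphi)-M_l(\psi)|\le C\delta+e^{-hm^3/3+Cm^2},
\end{equation}
with $C$ independent of $m$.

The readout chooses any $\psi$ with values in $[0,1]$ whose first $m$ moments equal the stored modes. This is a convex feasibility problem, and $\varphi$ is one solution. The readout then evaluates (\ref{eq:split}) with $M_j(\psi)$ in place of $x_j(-d)$.

By (\ref{eq:readout}) with $\delta=0$, the error is at most $\exp(-hm^3/3+Cm^2)$. This is at most $\eps$ for some $m=(3\Lambda/h)^{1/3}+O(1)$. The model has $m+2N+2$ state variables and $3/h=6R$. This proves the upper bound in Theorem \ref{thm:real}.

A simpler scheme is to take a long delay $d$, store about $2Rd$ task parameters, and ignore the modes beyond $m$. Its error bound $e^{-m^2d}$ also has a cubic exponent. Under the budget $m+2Rd=n$, however, that exponent is at most $4hn^3/27$, whereas the readout above attains $hn^3/3$ to leading order.

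\section{\label{lower}A Lower Bound for Continuous Models}
We construct a $p$-parameter family of histories in which all tasks are requested almost as often as possible. We then show that the battery distinguishes any two members of the family.

\subsection{A family of schedules}
Let $p$ be a large even integer and put $\gamma=p^{-2}$. Let $T_i'$ be the least multiple of $2N\gamma$ that is at least $T_i+\gamma$. To $\tau_i$ we assign the intervals
\[
[\,kT_i'+(2i-1)\gamma,\ kT_i'+2i\gamma\,],\qquad k=0,1,2,\dots
\]
Their endpoints are multiples of $\gamma$. They are all distinct, as can be seen modulo $2N\gamma$. List them as $e_1<e_2<\cdots$, so that the intervals are $[e_{2r-1},e_{2r}]$. Define
\[
Q=\prod_{k=1}^p[\,e_k-\gamma/4,\ e_k+\gamma/4\,].
\]

For $\bs\in Q$, the history $H(\bs)$ has $p/2$ instances. The $r$-th instance belongs to the task that owns $[e_{2r-1},e_{2r}]$. It is requested at time $-s_{2r}$ and has computing time $s_{2r}-s_{2r-1}$.

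Each instance finishes before the next request and before time $0$. The request intervals of $\tau_i$ lie in $[T_i,T_i+(2N+2)\gamma]$, and the total computing time is at most $1/p$. For large $p$, $H(\bs)$ is therefore a history with the properties stated after Theorem \ref{thm:bits}. We use one continuation for all $\bs$. It may be empty, or it may continue the pattern with period $T_i'$ for each task.

We need two facts about $\bs\in Q$. First, at least $2u\sum_i1/T_i'$ endpoints lie in $[0,u+2N\gamma]$, and $\sum_i1/T_i'\ge R/(1+C\gamma)$. Hence $e_k\le hk+O(1/p)$ for $k\le p$. For large $p$ this gives
\begin{equation}\label{eq:early}
s_k\le h(k+1).
\end{equation}
Second, any $2N+1$ endpoints include two that agree modulo $2N\gamma$, and these differ by at least $T_1+\gamma$. Hence
\begin{equation}\label{eq:gaps}
s_l-s_k\ge\begin{cases}\gamma/2&\text{if }l>k,\\ T_1&\text{if }l\ge k+2N.\end{cases}
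\end{equation}

\subsection{Separation of the battery states}
Let $\bx(\bs)\in\mathbb R^p$ be the vector of modes $x_1(0),\dots,x_p(0)$ for $H(\bs)$. Explicitly,
\[
x_j(\bs)=j^{-2}\sum_{k=1}^p(-1)^{k+1}e^{-j^2s_k}.
\]
Up to the signs of its columns, the Jacobian matrix of $\bx$ is $G(\bs)=[e^{-j^2s_k}]_{j,k\le p}$.

\begin{proposition}\label{prop:expand}
For large even $p$ and all $\bs,\bs'\in Q$,
\begin{gather}
|\det G(\bs)|\ge e^{-hp^4/12-Cp^3},\label{eq:det}\\
\|\bx(\bs)-\bx(\bs')\|_\infty\ge e^{-hp^3/3-Cp^2}\|\bs-\bs'\|_\infty .\label{eq:expand}
\end{gather}
\end{proposition}
\begin{IEEEproof}
Put $z_k=e^{-s_k}$ and
\[
\Omega=\sum_{k=1}^p(p+1-k)^2s_k,\qquad\Omega'=\sum_{k=1}^p(p-k)^2s_k .
\]
Up to sign, $\det G$ is the product of $\prod_{k<l}(z_k-z_l)$ and a Schur polynomial in $z_1,\dots,z_p$. This polynomial has nonnegative coefficients, and it contains the monomial $\prod_kz_k^{(p+1-k)^2-(p-k)}$ with coefficient one \cite[Ch.~I]{Macdonald95}. Therefore $\det G$ has constant sign on $Q$, and
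\begin{equation}\label{eq:det2}
|\det G|\ge e^{-\Omega}\prod_{k<l}\big(1-e^{-(s_l-s_k)}\big)\ge e^{-\Omega-Cp^2}.
\end{equation}
In the last step we used (\ref{eq:gaps}). Every factor is at least $\gamma/4$, and all but at most $2Np$ factors are at least $1-e^{-T_1}$. By (\ref{eq:early}), $\Omega\le hp^4/12+Cp^3$. This proves (\ref{eq:det}).

Now consider a minor of $G$ of order $p-1$. In increasing order, its rates are at least $1^2,\dots,(p-1)^2$ and its nodes are at least $s_1,\dots,s_{p-1}$. By the rearrangement inequality, each term in its expansion has absolute value at most $e^{-\Omega'}$. So the minor is at most $(p-1)!\,e^{-\Omega'}$ in absolute value. Also, by (\ref{eq:early}),
\begin{equation}\label{eq:diff}
\Omega-\Omega'=\sum_k(2(p-k)+1)s_k\le hp^3/3+Cp^2 .
\end{equation}

We can write $\bx(\bs)-\bx(\bs')=\overline Gv$, where $v_k=(-1)^k(s_k-s_k')$. Here the $k$-th column of $\overline G$ is the average of the $k$-th column of $G$ over the segment between $s_k$ and $s_k'$. By multilinearity, the determinant and minors of $\overline G$ are averages of those of $G$ over a box contained in $Q$. There is no cancellation in the determinant, because its sign is constant. Both $\Omega$ and $\Omega'$ vary by $O(p^3\gamma)=O(p)$ on $Q$. Cramer's rule, (\ref{eq:det2}) and (\ref{eq:diff}) now give
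\[
\|\overline G^{-1}\|_{\infty\to\infty}\le p!\,e^{hp^3/3+Cp^2},
\]
which proves (\ref{eq:expand}).
\end{IEEEproof}

\subsection{Completing the proof of Theorem \ref{thm:real}}
Suppose a model with error at most $\eps$ assigns the same state to $H(\bs)$ and $H(\bs')$. Then their outputs differ by at most $2\eps$ on $[0,L]$. Neither history leaves a residue, so the two waveforms agree after time $0$. The difference of the outputs is thus $\sum_{j\ge0}(x_j(\bs)-x_j(\bs'))e^{-j^2t}$. Lemma \ref{lem:fr} gives
\begin{equation}\label{eq:same}
\|\bx(\bs)-\bx(\bs')\|_\infty\le2\eps e^{Cp}.
\end{equation}

Let the model have $n$ continuous state variables. Choose a sufficiently large even $p$ with $n<p\le n+C$. The boundary of $Q$ is a centrally symmetric sphere of dimension $p-1\ge n$. By the Borsuk-Ulam theorem, two opposite boundary points $\bs,\bs'$ have the same state. They satisfy $\|\bs-\bs'\|_\infty=\gamma/2$. Comparing (\ref{eq:expand}) with (\ref{eq:same}), we find
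\[
\Lambda\le hp^3/3+Cp^2 .
\]
Hence $n\ge(3\Lambda/h)^{1/3}-O(1)$. This completes the proof of Theorem \ref{thm:real} and of (\ref{eq:headline}).

\section{\label{bits}Models with Finitely Many Bits}
We now prove Theorem \ref{thm:bits}. Put $p_*=(3\Lambda/h)^{1/3}$. The claim is that $b(\eps)\ln2=\frac34p_*\Lambda+O(\Lambda)$.

\subsection{Lower bound}
Take an even $p=p_*+O(1)$. By Proposition \ref{prop:expand}, $\bx$ is injective on $Q$, and $\bx(Q)$ has volume at least $(\gamma/2)^pe^{-hp^4/12-Cp^3}$. Inequality (\ref{eq:same}) did not use continuity. It shows that the points of $\bx(Q)$ with a given state lie in a cube of side $2\eps e^{Cp}$. For a model with $b$ bits, $2^b$ such cubes cover $\bx(Q)$. Therefore
\[
b\ln2\ge p\Lambda-\frac{hp^4}{12}-Cp^3=\frac34p_*\Lambda-O(\Lambda).
\]

\subsection{Upper bound}
Rounding each mode separately would give the leading term $p_*\Lambda$. We save one quarter of it because the earlier modes confine each later mode to a short interval.

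Take $d=T_1$. We record $x_0(-d)$, the residue at time $-d$, and the at most $N$ instances requested in $(-d,0]$, with zeros for missing instances. A residue or computing time larger than $d+L$ is replaced by $d+L$, which does not change $\Phi$ on $(-d,L]$. These $2N+2$ numbers are bounded. We round them down to multiples of $c\eps^2$, at a cost of $O(\Lambda)$ bits. We also round $x_1(-d),\dots,x_m(-d)$ down to multiples of $\eta=c\eps$, where $m=\lceil p_*+C\rceil$.

Consider two histories with the same rounded values and a common continuation. Treat the residue as an instance requested at time $-d$. If $c$ is small, Lemma \ref{lem:perturb} shows that the first lines of (\ref{eq:split}) differ by at most $\eps/2$. If also $C$ is large, (\ref{eq:readout}) with $\delta=\eta$ shows that the second lines differ by at most $\eps/2$. The readout may therefore use any history that has the given rounded values and is compatible with the continuation.

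It remains to count the rounded mode vectors that occur. The first mode has at most $1+1/\eta$ rounded values. Suppose the rounded values of the first $k\ge1$ modes are fixed. By Proposition \ref{prop:modes}, the next mode lies in an interval of length at most
\[
e^{2k+2}\eta+e^{-hk^3/3+Ck^2}.
\]
Thus, for every $k\ge0$, mode $k+1$ has at most
\[
\exp\big((\Lambda-hk^3/3)_++C(k+1)^2\big)
\]
possible rounded values once the earlier ones are fixed. The logarithm of the number of vectors is at most
\[
\Lambda+\int_0^{p_*}\Big(\Lambda-\frac{hu^3}3\Big)du+Cm^3=\frac34p_*\Lambda+O(\Lambda).
\]
Storing the index of the vector completes the proof.

\section{\label{uniform}Models for Arbitrary Request Rates}
We prove Theorem \ref{thm:uniform}. In this section the constants depend only on $N$, $L$ and $Y$, and $\eps$ is sufficiently small in terms of these. We use $1/R\le T_1\le N/R$.

\subsection{\label{uniup}Upper bound}
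We use the scheduling state of Section \ref{states}, with $d=qT_1$. Ignoring the modes $j>m$ in (\ref{eq:split}) causes an error of at most $e^{-m^2d}/m$.

{\bf Case 1:} $R\le\Lambda^2$. Take $m=q=\lceil(R\Lambda)^{1/3}\rceil$. Then $m^2d\ge q^3/R\ge\Lambda$. The error is at most $\eps$, and there are $O(F)$ state variables.

{\bf Case 2:} $R>\Lambda^2$. Take $q=\lceil\Lambda\rceil$ and $m=\lceil2\min\{\sqrt R,1/\eps\}\rceil$. The modes $j>m$ contribute at most $\eps/2$. Store the modes $j<q$ exactly. Cover the remaining modes by blocks $J\le j<2J$, where $J=q,2q,4q,\dots$ and $J\le m$. There are $O(F/\Lambda)$ blocks.

We compress each block in the usual way for sums of exponentials (cf.\ \cite{GL00}). Interpolate $\lambda\mapsto e^{-\lambda s}$ at $r$ Chebyshev nodes in $[J^2,4J^2]$. The interpolation error is at most
\[
2\,(3J^2/4)^r\,s^re^{-J^2s}/r!\,,
\]
and its integral over $s>0$ is $2(3/4)^r/J^2$. For each node $\lambda$, store $z(-d)$, where $\dot z=-\lambda z+\Phi$. Each mode of the block is then within $2(3/4)^r/J^2$ of a fixed linear combination of these $r$ variables. The total error over all blocks is at most $4(3/4)^r$, which is at most $\eps/2$ for some $r=O(\Lambda)$. Again there are $O(F)$ state variables.

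\subsection{\label{unilow}Lower bound}
It is enough to use $\tau_1$ and to vary only its computing times. Let $1\le p\le\Lambda^2$, and let $0=u_0<u_1<\dots<u_p$ have gaps of at least $\eps^{1/20}$. Put $w=\sqrt\eps$. For $\theta\in[-1,1]^p$, let $H_\theta$ consist of instances requested at the times $-u_k$, $1\le k\le p$, with computing times $(1+\theta_k)w$. These instances do not overlap and finish before time $0$. If the gaps are also at least $T_1$, then $H_\theta$ is a history. We use the empty continuation and write
\[
g_\theta(t)=\sum_{k=1}^p\theta_k\kappa(t+u_k).
\]

\begin{lemma}\label{lem:lin}
Suppose that
\begin{equation}\label{eq:cond}
\sup_{0\le t\le L}|g_\theta(t)|\ge\eps^{1/4}\|\theta\|_\infty\quad\text{for all }\theta .
\end{equation}
If a model has a state that is continuous in $\theta$ and has error at most $\eps^{9/10}$ on the lists $H_\theta$, then it has at least $p$ state variables.
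\end{lemma}
\begin{IEEEproof}
Otherwise the Borsuk-Ulam theorem gives $\theta$ with $\|\theta\|_\infty=1$ such that $H_\theta$ and $H_{-\theta}$ have the same state. Their outputs differ by
\[
\sum_k\int_{(1-\theta_k)w}^{(1+\theta_k)w}\kappa(t+u_k-v)\,dv .
\]
We have $|\kappa'(s)|=\sum_jj^2e^{-j^2s}\le Cs^{-3/2}$. The difference is therefore $2wg_\theta(t)+O(pw^2\eps^{-3/40})$. By (\ref{eq:cond}), its absolute value is at least $\eps^{3/4}>2\eps^{9/10}$ for some $t\in[0,L]$. This is a contradiction.
\end{IEEEproof}

It remains to choose $p\ge cF$ points that satisfy (\ref{eq:cond}).

{\bf Case 1:} $R\le eN^2\Lambda^2$. Put
\[
T=\max\{T_1,10^4/\Lambda^2\},\quad u_k=kT,\quad p=\lfloor c_0(\Lambda/T)^{1/3}\rfloor,
\]
where $c_0$ is a small constant. Then $p\le c_0\Lambda$. Also $1/T\ge cR$, so $p\ge c(R\Lambda)^{1/3}\ge cF$.

Let $z_j=e^{-j^2T}$ and $P(z)=\sum_k\theta_kz^{k-1}$. The coefficient of $e^{-j^2t}$ in $g_\theta$ is $z_jP(z_j)$. Lemma \ref{lem:fr} and Lagrange interpolation of $P$ at $z_1,\dots,z_p$ give
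\[
\|\theta\|_\infty\le e^{Cp}\sup_{[0,L]}|g_\theta|\,\sum_{j=1}^p\frac{2^{p-1}}{z_j\prod_{i\ne j}|z_i-z_j|}.
\]
Since $1/(1-e^{-v})\le1+1/v$ for $v>0$, and $|i^2-j^2|\ge(i-j)^2$,
\[
\frac1{|z_i-z_j|}\le e^{p^2T}\Big(1+\frac1{T(i-j)^2}\Big).
\]
The product formula for $\sinh$ gives $\prod_{k\ge1}(1+1/(Tk^2))\le e^{\pi/\sqrt T}$. Therefore
\[
\|\theta\|_\infty\le\exp\big(Cp+p^3T+2\pi/\sqrt T\big)\sup_{[0,L]}|g_\theta| .
\]
The exponent is at most $(Cc_0+c_0^3+2\pi/100)\Lambda$. This is less than $\Lambda/4$ for small $c_0$, so (\ref{eq:cond}) holds.

{\bf Case 2:} $R>eN^2\Lambda^2$. Put
\[
T=\max\{T_1,\eps^{1/20}\},\quad a=100/\Lambda,\quad u_k=\Lambda Te^{a(k-1)},
\]
and let $p$ be the largest index with $u_p\le1/\Lambda$. The gaps are at least $T$, we have $p\le\Lambda^2$, and
\[
p\ge\frac1a\ln\frac1{\Lambda^2T}\ge cF .
\]

By (\ref{eq:jacobi}), $\kappa(u_k+u_l)$ is within $\eps$ of
\[
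\frac{\sqrt\pi}{2\sqrt{u_k+u_l}}=\frac{\sqrt\pi}2(u_ku_l)^{-1/4}\,\omega(a(k-l)),
\]
where $\omega(v)=(2\cosh(v/2))^{-1/2}$. Euler's beta integral and Stirling's formula give the Fourier transform
\[
\widehat\omega(\xi)=\pi^{-1/2}|\Gamma(\tfrac14+i\xi)|^2\ge ce^{-4|\xi|}.
\]
For real $v_1,\dots,v_p$ it follows that
\begin{align*}
\sum_{k,l}v_kv_l\,\omega(a(k-l))&=\frac1{2\pi}\int\Big|\sum_kv_ke^{iak\xi}\Big|^2\widehat\omega(\xi)\,d\xi\\
&\ge\frac ca\,e^{-4\pi/a}\sum_kv_k^2 ,
\end{align*}
where we restricted the integral to $|\xi|\le\pi/a$. Take $v_k=\theta_ku_k^{-1/4}$. Since $u_k\le1$ and $4\pi/100<1/7$,
\[
\sum_l\theta_l\,g_\theta(u_l)\ge(\eps^{1/7}-p\eps)\|\theta\|_2^2 .
\]
All $u_l$ lie in $[0,L]$. Hence $\sup_{[0,L]}|g_\theta|\ge\eps^{1/7}\|\theta\|_2/(2\sqrt p)$, which implies (\ref{eq:cond}). Theorem \ref{thm:uniform} is proved.

\subsection{Comparison with linear models}
A linear time-invariant model of order $n$ has the form $\dot{\bf z}={\bf A}{\bf z}+{\bf b}\Phi$ with output ${\bf c}'{\bf z}$, where ${\bf z}\in\mathbb R^n$ starts from zero. Its best rate is the familiar one for a square-root singularity. We record that the restriction to scheduled currents does not improve this rate.

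\begin{proposition}\label{prop:linear}
For every task set, the least order of a linear time-invariant model with error at most $\eps$ is $\Theta(\Lambda^2)$ as $\eps\to0$. For the truncation $y\approx x_0+\dots+x_m$, the least order is $\Theta(1/\eps)$.
\end{proposition}
\begin{IEEEproof}
The block construction of Section \ref{uniup}, with no delay and $m=\lceil2/\eps\rceil$, gives a linear model of order $O(\Lambda^2)$.

Conversely, take the lists $H_\theta$ of Case 2 in Section \ref{unilow} with $T=\eps^{1/20}$, so that $p\ge c\Lambda^2$. They may violate Assumption \ref{as:1}, but each of their instances is a history on its own. By superposition, a linear model with error at most $\eps$ has error at most $p\eps\le\eps^{9/10}$ on these lists. Lemma \ref{lem:lin} gives $n\ge p$.

The truncation error is at most $\sum_{j>m}j^{-2}\le1/m$. A single instance with computing time $m^{-2}$ that finishes at time $0$ gives an error of at least $(1-e^{-1})/(m+1)$.
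\end{IEEEproof}

\section{\label{con}Conclusions}
We have determined how far the past of an SPSB system with an RVW battery can be compressed, when request times and computing times are real numbers and the error is measured in the worst case. For a fixed system, the optimal number of continuous state variables is known up to an additive constant, and the optimal number of bits is known to leading order. The task set enters both leading terms only through its total request rate.

The gain over linear models depends on the time scale of the tasks. With the value $\beta=0.273$ per minute used in \cite{Shi15}, request intervals of $1$ and $1.5$ minutes give $R\approx6.1$. This lies in the range $R\le\Lambda^2$ already at moderate accuracy. A request interval of one millisecond gives $R\approx2.2\times10^5$, for which the second branch of $F$ is the relevant one. Once $R$ exceeds a fixed positive power of $1/\eps$, no continuous model improves on the best linear one by more than a constant factor. We have not studied the running time of the optimal readout, or the cost of updating the $b$-bit state recursively.

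\end{document}
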